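# The Worst-Case Gap of the Variational Hölder Bound for Log-Concave Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variational Hölder (VH) bound replaces an intractable integral by a product of easier ones, tuned through exponents and pivot functions. We determine how far this tuning can go for integrals over $\mathbb R^d$ of a Gaussian potential times $n\ge d$ log-concave functions of linear forms, called sites. We allow any number of factors, any exponents and log-polynomial pivots of any degree, with at most $r$ sites in each factor. For $r<d$, the worst-case gap to the log-partition function is infinite. For $d\le r\le n\le e^d$, it equals
$$\frac d2\log\frac{\log(en/d)}{\log(er/d)}+O(d).$$
The error term is $o(d)$ if $r/d\to\infty$, $\log n=o(d)$ and the ratio of logarithms tends to an integer. For Gaussian orthant integrals, the original two-factor scheme has an unbounded gap in dimension three, while many factors achieve a gap $O(d)$ with univariate integrals only. These results concern the best bound in the family, not the cost of finding it.

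## 1 Introduction

The evidence of a generalized linear model and the normalizer of a truncated Gaussian have the same form. Both integrate a Gaussian potential against many functions, each depending on one linear form. Variational Bayes bounds such integrals from below. Upper bounds are often obtained by splitting the integrand into tractable pieces and applying Hölder's inequality. This is the principle behind tree-reweighting (Wainwright et al., 2005), the power-EP bound of Minka (2005) and weighted mini-buckets (Liu and Ihler, 2011). Bouchard and Lakshminarayanan (2015) formulated it on general spaces as the Variational Hölder (VH) bound. They applied a two-factor version to truncated Gaussians and proposed an extension to many factors.

They also proved that a small gap implies an accurate approximation of the target distribution. Stability estimates of this kind, including the recent one of Leng and Lu (2026), do not say when the gap is small. A priori guarantees for convex upper bounds are available for some discrete pairwise models (Jain et al., 2019; Cosson and Shah, 2021), but we know of none for the continuous VH bound. The closest results are geometric. They are the volume estimates for intersections of slabs (Carl and Pajor, 1988; Gluskin, 1989; Ball and Pajor, 1990) and the quantitative Helly theorems (Brazitikos, 2017; Friedland, 2026).

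This paper finds the worst-case gap of the many-factor VH bound, for log-concave sites and log-polynomial pivots, when each factor may hold $r$ of the $n$ sites. The answer is accurate to $O(d)$ for $n\le e^d$, and to $o(d)$ in the regime given in the abstract. For example, take $n=d^3$ and suppose that any factor with $d^2$ sites can be integrated exactly. The best VH bound then overestimates the integral by a factor $2^{d/2+o(d)}$ in the worst case.

The lower bound builds on the classical example of random slabs. Most of the work goes into showing that no log-concave instance, symmetric or not, is substantially worse. That argument also gives a Helly theorem for symmetric slabs that depends on both $n$ and $r$.

## 2 Variational Hölder bounds of limited width

**Notations.** An *instance* is a function on $\mathbb R^d$ of the form
$$\gamma(t)=e^{Q(t)}\prod_{i=1}^n f_i(x_i^Tt),\qquad Q(t)=-\tfrac12t^TAt+b^Tt,$$
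with $0<I^*:=\int\gamma<\infty$. Here $A\succeq0$, and the *sites* $f_i:\mathbb R\to[0,\infty)$ are log-concave and upper semicontinuous.

The letter $C$ denotes absolute constants that may change from line to line. We write $H$ for differential entropy, or for Shannon entropy if the variable is discrete. We often use Gibbs' inequality,
$$\log\int g\ \ge\ H(T)+\mathbb E\log g(T).\tag{1}$$

For $d\le r\le n$ and $\rho\ge1$, set
$$p=\log\frac{en}d,\qquad q=\log\frac{er}d,\qquad \omega(\rho)=\frac12\log\frac{\rho^2}{\lfloor\rho\rfloor+(\rho-\lfloor\rho\rfloor)^2}.$$
The denominator in $\omega$ is continuous and nondecreasing, and lies in $[\rho-\frac14,\rho]$. Hence
$$\tfrac12\log\rho\le\omega(\rho)\le\tfrac12\log\rho+\frac1{8\lfloor\rho\rfloor},\qquad \omega(s\rho)\le\omega(\rho)+\log s\quad(s\ge1).\tag{2}$$
At integers, $\omega(\rho)=\frac12\log\rho$.

**Upper bounds of width $r$.** A *factorization of width $r$* is an identity $\gamma=\prod_{k=1}^Kg_k^{w_k}$, where $w_k>0$, $\sum_kw_k=1$ and
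$$g_k(t)=e^{Q_k(t)}\prod_{i\in S_k}f_i(x_i^Tt)^{a_{ki}},\qquad |S_k|\le r,\quad a_{ki}>0 .$$
The $Q_k$ are arbitrary polynomials and $K$ is unrestricted. Hölder's inequality gives
$$I^*\le\bar I:=\prod_k\Big(\int g_k\Big)^{w_k}.$$

This is Theorem 2 of Bouchard and Lakshminarayanan (2015). For $\gamma=\prod_kF_k$ with pivots $\Psi_k$ and exponents $\alpha_k=1/w_k$, their factors are $g_k=(F_k/\Psi_k)^{\alpha_k}\prod_j\Psi_j$. Our definition covers all log-polynomial pivots, including the Gaussian ones they use, and it lets factors share a site.

The *gap* of a factorization is $\log(\bar I/I^*)$. Let $G(d,n,r)$ be the supremum, over instances, of the infimum of the gap over factorizations of width $r$.

## 3 Theoretical Guarantees

The first theorem limits what any choice of factors, exponents and pivots can achieve.

**Theorem 1.** *If $r<d\le n$, then $G(d,n,r)=\infty$. If $d\le r\le n$, there is an instance with $A=I$ and $b=0$ on which every factorization of width $r$ has gap at least*
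$$\frac d2\log\frac pq-Cd\left(\frac1{\sqrt q}+\sqrt{\frac{\log(en)}d}\right).$$

The second theorem shows that simple factors nearly reach this limit. Write $A=\sum_{j=1}^dz_jz_j^T$, and call the functions $e^{-(z_j^Tt)^2/2}$ the *Gaussian sites*.

**Theorem 2.** *If $d\le r\le n$, every instance has a factorization of width $r$ with gap at most*
$$d\,\omega(p/q)+Cd/\sqrt q .$$
*Each factor can be taken to be the exponential of an affine function times powers of at most $r$ sites, with Gaussian sites included in this count.*

Together with (2), the two theorems give the following.

**Corollary 1.** *For $d\le r\le n\le e^d$,*
$$\Big|G(d,n,r)-\frac d2\log\frac pq\Big|\le Cd .$$
*If $r/d\to\infty$, $\log n=o(d)$ and $p/q\to\rho<\infty$, then all limit points of $G/d$ lie in $[\frac12\log\rho,\ \omega(\rho)]$. In particular, $G/d\to\frac12\log\rho$ when $\rho$ is an integer.*

In this regime, the worst-case gap is $o(d)$ exactly when $r/d=(n/d)^{1-o(1)}$.

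## 4 Hard Instances

### 4.1 Sites that neutralize the pivots

Let every site be $f(s)=\exp(-\kappa\max(|s|-1,0))$ with $0<\kappa<\infty$, and let $Q(t)=-\eta|t|^2/2$. Write
$$P_S=\{t:|x_i^Tt|\le1\text{ for all }i\in S\}.$$

**Lemma 1.** *Suppose that for every $|S|\le r$ there is a centered random vector $T_S\in P_S$ with $H(T_S)\ge h$ and $\operatorname{Cov}T_S\preceq\sigma^2I$. Then, for every $\kappa$, every factorization of width $r$ satisfies $\log\bar I\ge h-\eta\sigma^2d/2$.*

*Proof.* We may assume that all $g_k$ are integrable. Every site equals one near the origin, so $\sum_kw_kQ_k=Q$ as polynomials.

Let $D\ge2$ be the largest degree of the $Q_k$. The degree-$D$ part of each $Q_k$ is nowhere positive. Otherwise $g_k$ would tend to infinity in an open cone, because $\log f$ is Lipschitz. If $D\ge3$, the weighted sum of these parts is zero, so all of them vanish, a contradiction.

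Thus $Q_k$ has a constant Hessian $-M_k\preceq0$, and $\sum_kw_kM_k=\eta I$. Applying (1) to $T_{S_k}$ gives
$$\log\int g_k\ge h+Q_k(0)-\tfrac12\sigma^2\operatorname{tr}M_k .$$
Average with the weights $w_k$. □

### 4.2 Proof of Theorem 1

**The case $r<d$.** Let $x_1,\dots,x_d$ be the standard basis and let the other $x_i$ be zero. Take $\kappa=1$ and $0<\eta\le1$. Give $T_S$ independent coordinates, uniform on $[-1,1]$ for indices in $S$ and $\mathcal N(0,1/\eta)$ otherwise. Lemma 1 yields
$$\log\bar I\ge\tfrac12\log(1/\eta)-d/2,$$
whereas $I^*\le4^d$. Let $\eta\to0$.

**The case $r\ge d$.** If $p<10$, the claimed bound is negative for a suitable $C$. So assume $p\ge10$.

*The integral is small.* Draw the $x_i$ independently from $\mathcal N(0,I/d)$, and let $P=P_{\{1,\dots,n\}}$. Put $z=\sqrt{2p-6\log p}\ge2$. For a standard normal $\xi$,
$$n\Pr(|\xi|>z)\ge\frac{n}{2z}e^{-z^2/2}\ge\frac{d\,p^{5/2}}{2\sqrt2\,e}\ge dp .$$
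So a point with $|t|>\sqrt d/z$ belongs to $P$ with probability at most $e^{-dp}$. The ball of radius $\sqrt d/z$ has volume at most $(2\pi e/z^2)^{d/2}$. Therefore
$$\mathbb E\int_Pe^{-|t|^2/2}dt\le(2\pi e/z^2)^{d/2}+(2\pi)^{d/2}e^{-dp}\le2(2\pi e/z^2)^{d/2}.$$

By Gaussian concentration, with probability at least $3/4$ all the $|x_i|$ are at most
$$\Lambda:=1+\sqrt{2\log(4n)/d}.$$
By Markov's inequality, we can fix such vectors for which the integral is also at most twice its mean. Take $\eta=1$. As $\kappa\to\infty$, $I^*$ decreases to $\int_Pe^{-|t|^2/2}dt$. For a large finite $\kappa$, it follows that
$$\log I^*\le\frac d2\log\frac{\pi e}{p-3\log p}+\log8.\tag{3}$$

*Every bound is large.* We follow the Gaussian method of Gluskin (1989) and Ball and Pajor (1990), keeping track of the leading constant. Let $X\sim\mathcal N(0,\sigma^2I)$ with $\sigma^{-2}=2\Lambda^2(q+\log q)$. Then
$$\Pr(|x_i^TX|>1)\le e^{-q}/q=d/(erq).$$
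Šidák's inequality (1967) says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For $|S|\le r$, it gives
$$\Pr(X\in P_S)\ge\big(1-d/(erq)\big)^r\ge e^{-d/q}.$$

Let $T_S$ be $X$ conditioned on $P_S$. It is centered by symmetry. Conditioning a Gaussian on a convex set does not increase its covariance (Brascamp and Lieb, 1976), so $\operatorname{Cov}T_S\preceq\sigma^2I$.

Put $m=\mathbb E|T_S|^2/(2\sigma^2)$. For $s>0$, Jensen's inequality gives
$$e^{-sm}\le\mathbb Ee^{-s|T_S|^2/(2\sigma^2)}\le e^{d/q}(1+s)^{-d/2}.$$
Take $s=2/\sqrt q$ and use $\log(1+s)\ge s-s^2/2$ to get $m\ge d/2-d/\sqrt q$. Hence
$$H(T_S)=\log\Pr(X\in P_S)+\tfrac d2\log(2\pi\sigma^2)+m\ \ge\ \tfrac d2\log(2\pi e\sigma^2)-2d/\sqrt q .$$
Since $\sigma^2\le1/(2q)$, Lemma 1 gives
$$\log\bar I\ge\frac d2\log\frac{\pi e}{\Lambda^2(q+\log q)}-\frac{3d}{\sqrt q}.$$
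Subtract (3). The theorem follows because $(\log p)/p$ and $(\log q)/q$ are at most $1/\sqrt q$, and $\log\Lambda\le\sqrt{2\log(4n)/d}$. □

## 5 Attaining the Limit with Linear Pivots

### 5.1 A local-to-global inequality

Consider at most $n$ nonzero vectors $x_i$, $i\in\mathcal I$, that span $\mathbb R^d$. Let $u_i:\mathbb R\to[0,\infty)$ be convex and not identically zero, with $u_i(0)=0$. For $a\in[0,\infty)^{\mathcal I}$ and $\lambda\in\mathbb R^d$, define
$$\Phi(a,\lambda)=\log\int\exp\Big(\lambda^Tt-\sum_ia_iu_i(x_i^Tt)\Big)dt+\sum_ia_i ,$$
$$h(S)=\inf\{\Phi(a,\lambda):\operatorname{supp}a\subseteq S\},\qquad h_r=\min_{|S|\le r}h(S).$$
The quantity $h(S)$ is the Lagrange dual of maximizing $H(T)$ subject to $\mathbb ET=0$ and $\mathbb Eu_i(x_i^TT)\le1$ for $i\in S$.

**Proposition 1.** *For $d\le r\le n$,*
$$h_r-h(\mathcal I)\le d\,\omega(p/q)+Cd/\sqrt q .$$

The proof is in the appendix. We now show that this inequality controls the VH gap.

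### 5.2 Proof of Theorem 2

**Reductions.** Count the Gaussian sites as sites. Absorb log-affine sites, and sites with $x_i=0$, into $b$ and a constant. Up to that constant, $\gamma=e^{-U}$ with
$$U(t)=\sum_{i\in\mathcal I}V_i(x_i^Tt)-b^Tt .$$
Here $|\mathcal I|\le n+d$, and the $V_i$ are convex and not affine. Integrability forces the $x_i$ to span $\mathbb R^d$.

We may also assume that the $V_i$ are Lipschitz. To see this, let $V_i^m(s)=\inf_{s'}\{V_i(s')+m|s-s'|\}$, and define $U^m$ accordingly. These functions increase to $V_i$, and for large $m$ they are finite and not affine.

Choose $t_0$ with $U(t_0)<\infty$, and a sphere around $t_0$ on which $U>U(t_0)+1$. By compactness, $U^m>U(t_0)+1$ on this sphere for large $m$. Convexity then makes $e^{-U^m}$ integrable, so $\int e^{-U^m}\downarrow I^*$. In the factorizations constructed below, the weighted powers of each site sum to one. Replacing $V_i^m$ by $V_i$ therefore gives a factorization of $\gamma$, and can only decrease its integrals.

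**The best bound as a convex envelope.** For $a\ge0$, let
$$F(a,\lambda)=\log\int\exp\Big(\lambda^Tt-\sum_ia_iV_i(x_i^Tt)\Big)dt .$$
Call $a$ *sparse* if it has at most $r$ nonzero entries. Let $\hat F(a,\lambda)$ be the infimum of $\sum_kw_kF(a_k,\lambda_k)$ over convex combinations $(a,\lambda)=\sum_kw_k(a_k,\lambda_k)$ with sparse $a_k\ge0$.

The function $\hat F$ is convex, and $\hat F\ge F>-\infty$ by Hölder's inequality. It suffices to bound
$$\Gamma:=\hat F(\mathbf1,b)-F(\mathbf1,b).$$

We first check that $\hat F$ is finite near $(\mathbf 1,b)$. Let $J_i$ be the nonempty open interval between the two asymptotic slopes of $V_i$. The set $\{\sum_iy_ix_i:y_i\in J_i\}$ is open and convex. It contains $b$, since otherwise a separating vector would be a direction in which $U$ never increases.

Thus every $(a,\lambda)$ near $(\mathbf1,b)$ satisfies $\lambda=\sum_ia_iy_ix_i$ for some $y_i\in J_i$. Cover $\mathcal I$ by sets $B_k$ that index bases of $\mathbb R^d$. Write $a$ as an average of vectors $a_k\ge0$ with support exactly $B_k$, and put $\lambda_k=\sum_ia_{ki}y_ix_i$. Each $F(a_k,\lambda_k)$ is finite, as required.

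**Duality.** Consequently $\hat F$ has a subgradient $(-c,\mu)$ at $(\mathbf1,b)$. Set
$$\tilde F(a,\lambda)=F(a,\lambda)+c^Ta-\mu^T\lambda .$$
The subgradient inequality gives
$$\tilde F(a,\lambda)\ge\tilde F(\mathbf1,b)+\Gamma\qquad\text{for all sparse $a$ and all }\lambda.\tag{4}$$

Choose $v_i\in\partial V_i(x_i^T\mu)$, and put
$$W_i(s)=V_i(x_i^T\mu+s)-V_i(x_i^T\mu)-v_is\ge0,\qquad \delta_i=c_i-V_i(x_i^T\mu).$$
Translate $t$ by $\mu$ and write $\lambda'=\lambda-\sum_ia_iv_ix_i$. Then
$$\tilde F(a,\lambda)=\log\int\exp\Big(\lambda'^Tt-\sum_ia_iW_i(x_i^Tt)\Big)dt+\sum_ia_i\delta_i .$$

Each $\delta_i$ is nonnegative. Otherwise, start from a point where $\tilde F$ is finite and $a$ is supported on a basis containing $i$. Sending $a_i\to\infty$ with $\lambda'$ fixed would contradict (4).

For $\delta>0$, put $u_i=W_i/(\delta_i+\delta)$, and multiply each $a_i$ by $\delta_i+\delta$. Then (4) gives
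$$h_r\ge\tilde F(\mathbf1,b)+\Gamma,\qquad\text{while}\qquad h(\mathcal I)\le\tilde F(\mathbf1,b)+\delta|\mathcal I| .$$
Apply Proposition 1 with $n+d$ in place of $n$, and let $\delta\to0$. This replacement increases $p$ by at most $\log2$. By (2), it costs at most $d/p\le d/\sqrt q$. □

## 6 Application: Gaussian Integration

### 6.1 Two factors

Take $n=d$ and $\gamma=\mathbf1_{\{t\ge0\}}e^Q$, with $A\succ0$. The scheme of Bouchard and Lakshminarayanan (2015) is
$$g_1=(\mathbf1_{\{t\ge0\}}\Psi)^{1/w},\qquad g_2=(e^Q/\Psi)^{1/(1-w)},\qquad\Psi(t)=e^{-t^TDt/2+\tau^Tt},$$
with $D$ diagonal and $0<w<1$. In the next example, one coordinate calls for $w$ near one and the other two call for $w$ near zero.

**Proposition 2.** *For $0<\eta<1$, let*
$$A=\begin{pmatrix}1&0&0\\0&1+\eta^2&-1\\0&-1&1+\eta^2\end{pmatrix},\qquad b=(-1/\eta,0,0)^T.$$
*For all $w$, $D$ and $\tau$, the two-factor gap is at least $\log(1/\eta)-3$.*

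*Proof.* A finite bound requires $0\preceq D\prec A$. Let $\nu^*,\nu_1,\nu_2$ be the probability densities proportional to $\gamma,g_1,g_2$. Since $\gamma=g_1^wg_2^{1-w}$, the gap equals
$$w\,\mathrm{KL}(\nu^*\|\nu_1)+(1-w)\,\mathrm{KL}(\nu^*\|\nu_2).$$

The density $\nu_1$ is a product. So the first divergence is at least the mutual information $H(t_2)-H(t_2\mid t_3)$ under $\nu^*$. Before truncation, $t_2$ has variance at least $1/(2\eta^2)$, and the positive quadrant for $(t_2,t_3)$ has probability at least $1/4$. Under $\nu^*$, the density of $t_2$ is therefore at most $4\eta/\sqrt\pi$. Its conditional variance given $t_3$ is at most one. Hence
$$\mathrm{KL}(\nu^*\|\nu_1)\ge\log(1/\eta)-\log(4\sqrt{2e}).$$

Under $\nu^*$, the coordinate $t_1$ is nonnegative with mean at most $\eta$, so $H(t_1)\le1+\log\eta$. Under $\nu_2$, it is Gaussian with variance at least $1-w$. Comparing these two marginals gives
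$$\mathrm{KL}(\nu^*\|\nu_2)\ge\log(1/\eta)-1+\tfrac12\log(1-w).$$
Conclude with $\log(4\sqrt{2e})<2.3$ and $(1-w)\log(1-w)\ge-1/e$. □

### 6.2 Many factors

Apply Theorem 2 with $r=n=d$. Each factor contains at most $d$ truncations and Gaussian sites. Its integral is finite, so their directions form a basis. A change of variables turns this integral into a product of $d$ univariate integrals, divided by a determinant.

Every Gaussian orthant integral therefore has a VH bound with gap at most $Cd$, uniformly in $A$ and $b$, that involves only univariate integrals. The same holds with arbitrary log-concave functions of the coordinates in place of the truncations. The improvement comes from placing Gaussian directions and truncations in the same factor.

## 7 Comparison with Quantitative Helly Theorems

For symmetric slabs, linear pivots bring no gain, and Theorem 2 becomes a selection theorem.

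**Corollary 2.** *Let $P$ be a bounded intersection of $n$ slabs $\{|x_i^Tt|\le1\}$, and let $d\le r\le n$. There is a set $S$ of at most $r$ slabs with*
$$\left(\frac{\operatorname{vol}P_S}{\operatorname{vol}P}\right)^{1/d}\le e^{\omega(p/q)+C/\sqrt q}\le C\sqrt{\frac{\log(en/d)}{\log(er/d)}} .$$
*If $r\le e^d$, the bound $C\sqrt{d/\log(er/d)}$ can also be achieved, for every $n$.*

*Proof.* Apply Theorem 2 with $Q=0$. The $Q_k$ are affine and $\sum_kw_kQ_k=0$. By symmetry, $\int g_k\ge e^{Q_k(0)}\operatorname{vol}P_{S_k}$. Hence $\min_k\operatorname{vol}P_{S_k}\le\bar I$, which proves the first claim.

For the second, let $\|t\|=\max_i|x_i^Tt|$. Take a maximal subset of the $x_i$ that is $\frac12$-separated in the dual norm. It has at most $5^d$ elements, and the intersection of its slabs lies in $2P$. Keep this subset if it has at most $r$ elements, and apply the first claim to it otherwise. □

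Brazitikos (2017) obtained the ratio $C\sqrt d$ with $O(d)$ slabs. Fernandez Vidal et al. (2020) studied larger subfamilies of half-spaces and reached $C\sqrt d$ with $O(d^2)$ of them. The order $\sqrt d$ is now known for $2d$ arbitrary convex sets (arXiv:2612.35106). Friedland (2026) treats minima of log-concave functions, and shows that $r\ge2d$ convex sets cannot in general beat the order $\sqrt{d/\log(er/d)}$.

For symmetric slabs, Corollary 2 attains this dependence on $r$, and it improves the ratio further when $\log n=o(d)$. Theorem 2 needs no symmetry, because the pivots recenter the factors.

## 8 Discussion

For log-concave sites, the worst-case accuracy of the VH bound is governed by the number of sites per factor. With fewer than $d$, there is no guarantee. With $d$ sites and $n\le e^d$, the gap is $\frac d2\log\log(en/d)+O(d)$, and further width helps only through a double logarithm. In this range, polynomial pivots of any degree improve on linear ones by at most $O(d)$ in the worst case.

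Three questions remain open.

- At non-integer ratios $\rho$, our bounds on $G/d$ differ by up to $1/(8\lfloor\rho\rfloor)$.
- Lemma 1 uses sites with Lipschitz logarithm. For hard truncations, its proof applies only when the $Q_k$ are assumed to be concave quadratics.
- Theorem 2 is an existence result. We do not give a polynomial-time method for finding its factors.

## Appendix

The proof of Proposition 1 has three parts.

1. A greedy choice of $r$ constraints gives a distribution that violates each constraint badly with probability about $e^{-q}$.
2. Averaging about $p/q$ independent copies lowers this probability to about $e^{-p}$, at an entropy cost of $d\,\omega(p/q)$.
3. The remaining violations carry little entropy and can be removed.

The last part is a non-symmetric, functional version of the entropy and pigeonhole method of Spencer (1985) and Gluskin (1989). We establish the parts in reverse order.

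### Pre-requisites

Log-concave random vectors are assumed to have a density. We use four classical results.

- **(P1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, nonzero linear forms of log-concave vectors have log-concave densities and survival functions.
- **(P2)** A centered log-concave real variable satisfies Grünbaum's inequality $\Pr(Y>0)\ge1/e$ (see Lovász and Vempala, 2007).
- **(P3)** For independent copies $\theta_l$ of $\theta\in\mathbb R^d$, the entropy power inequality gives $H(\sum_ls_l\theta_l)\ge H(\theta)+\frac d2\log\sum_ls_l^2$ (Stam, 1959).
- **(P4)** If finitely many $x_i$ span $\mathbb R^d$, there is $\Sigma\succ0$ with all $x_i^T\Sigma x_i\le1$ and $\Sigma^{-1}=\sum_i\zeta_ix_ix_i^T$, where $\zeta_i\ge0$ and $\sum_i\zeta_i=d$ (John, 1948).

**Lemma 2.** *Let $\phi_j:\mathbb R\to[0,\infty)$ be finitely many convex functions, and let $T$ be a centered log-concave vector. Let the $N_j$ be centered discrete variables that are functions of $T$. Then, for all vectors $x_j$ and $\lambda$,*
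$$\log\int e^{\lambda^Tt-\sum_j\phi_j(x_j^Tt)}dt\ \ge\ H(T)-\sum_jH(N_j)-\sum_j\mathbb E\phi_j(x_j^TT-N_j).$$

*Proof.* We may assume that both sides are finite. Define
$$R(y)=\log\int e^{\lambda^Tt-\sum_j\phi_j(x_j^Tt-y_j)}dt .$$
By (P1), $R$ is concave. It is nowhere $-\infty$ and is finite at zero, so it is finite everywhere. Let $N=(N_j)_j$. Jensen's inequality gives $R(0)\ge\mathbb ER(N)$.

Apply (1) to the law of $T$ given $N=y$, and average over $y$. Since $\mathbb ET=0$,
$$\mathbb ER(N)\ge H(T\mid N)-\sum_j\mathbb E\phi_j(x_j^TT-N_j).$$
Finally, $H(T\mid N)=H(T)-H(N)$ and $H(N)\le\sum_jH(N_j)$. □

For $\rho\ge1$, take $\lfloor\rho\rfloor$ weights $s_l=1/\rho$ and one further weight $1-\lfloor\rho\rfloor/\rho$. They satisfy
$$\sum_ls_l=1,\qquad0\le s_l\le1/\rho,\qquad\sum_ls_l^2=e^{-2\omega(\rho)}.$$
A bar denotes the corresponding average of independent copies, as in $\bar Y=\sum_ls_lY_l$. From now on, $\ell\ge\ell_0$ for a sufficiently large absolute constant $\ell_0$, and
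$$\varepsilon=\ell^{-1/2},\qquad c=\frac{1-\varepsilon}{1+4\varepsilon}.$$

The next lemma rests on the fact that Chernoff bounds are nearly sharp for log-concave variables (compare Brazitikos and Chasapis, 2024). We prove the form we need.

**Lemma 3.** *Let $u:\mathbb R\to[0,\infty)$ be convex and zero on $(-\infty,0]$. Let $Y$ be centered and log-concave, with $m:=\mathbb E\min(u(Y),e^\ell)\le2$. There is a centered discrete variable $N$, a function of $\bar Y$, such that*
$$H(N)\le e^{-\rho\ell},\qquad\mathbb Eu(c\bar Y-N)\le m+C\varepsilon .$$

*Proof.* If $u\equiv0$, take $N=0$. Otherwise define $\beta>0$ by $u(\beta)=e^\ell$, and put $v=\ell-2$.

*Step 1: tails.* We claim that for all real $j\ge1$,
$$\Pr(Y>j\beta)\le e^{-jv},\qquad\Pr(\bar Y>j\beta)\le e^{-j\rho\ell(1-\varepsilon)}.\tag{5}$$
This is trivial if $\Pr(Y>\beta)=0$. Otherwise let $\psi(z)=-\log\Pr(Y>z)$, which is convex by (P1). We have $\psi(0)\le1$ by (P2), and $\psi(\beta)\ge\ell-\log2\ge v+1$ by Markov's inequality.

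So $\psi$ has a subgradient $\xi\ge v/\beta$ at $\beta$, and $\psi(z)\ge v+\xi(z-\beta)$ for all $z$. In other words, $Y$ is stochastically dominated by $\beta+(\mathcal E-v)/\xi$, where $\mathcal E$ is standard exponential. This gives the first bound in (5), and also
$$\Pr(\bar Y>j\beta)\le\Pr(\bar{\mathcal E}>jv).$$

For $0\le s<1$, since $\rho s_l\le1$,
$$\mathbb Ee^{s\rho\bar{\mathcal E}}=\prod_l(1-s\rho s_l)^{-1}\le(1-s)^{-\rho}.$$
Chernoff's bound gives $\Pr(\bar{\mathcal E}>x)\le e^{-\rho(x-1-\log x)}$ for $x\ge1$. The second bound in (5) follows from
$$jv-1-\log(jv)\ge j(v-1-\log v)\ge j\ell(1-\varepsilon).$$

*Step 2: recording the overshoot.* Put
$$Z=\frac{\bar Y}{1+4\varepsilon},\qquad\beta'=(1-\varepsilon)\beta,\qquad\tau=(1+\varepsilon)\rho\ell,\qquad J=\max(0,\lceil Z/\beta'\rceil-1).$$
Then $Z-\beta'J\le\min(Z,\beta')$. For $\varepsilon\le1/8$ we have $(1+4\varepsilon)(1-\varepsilon)^2\ge1+\varepsilon$. So (5) gives, for integers $j\ge1$,
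$$\Pr(J\ge j)=\Pr(Z>j\beta')\le e^{-j\tau}.$$
Hence $\mathbb EJ\le2e^{-\tau}$.

Bound $H(J)$ by its cross-entropy with the geometric law of ratio $e^{-\tau}$:
$$H(J)\le\tau\,\mathbb EJ-\log(1-e^{-\tau})\le4\tau e^{-\tau}\le8\rho\ell\,e^{-\sqrt{\rho\ell}}e^{-\rho\ell}\le e^{-\rho\ell}.$$
Define $N=(1-\varepsilon)\beta'(J-\mathbb EJ)$.

*Step 3: the cost.* Let $k$ be a subgradient of $u$ at $\beta'$, so that $0\le k\le e^\ell/(\varepsilon\beta)$. Let $\hat u$ agree with $u$ up to $\beta'$ and continue linearly with slope $k$. It is convex and nondecreasing, and $\hat u\le u$. By Jensen's inequality and (5),
$$\begin{aligned}\mathbb Eu(Z-\beta'J)&\le\mathbb E\hat u(Z)\le\mathbb E\hat u(\bar Y)\le\mathbb E\hat u(Y)\\&\le m+k\,\mathbb E(Y-\beta)_+\le m+\frac{e^2}{\varepsilon v}\le m+C\varepsilon .\end{aligned}$$

Now write $c\bar Y-N=(1-\varepsilon)(Z-\beta'J)+\varepsilon y$, where
$$0\le y=(1-\varepsilon)\beta'\,\mathbb EJ/\varepsilon\le2\beta e^{-\tau}/\varepsilon\le\beta .$$
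Convexity gives $\varepsilon u(y)\le\varepsilon e^\ell y/\beta\le2e^{\ell-\tau}\le2\varepsilon$. One more use of convexity proves the lemma. □

We return to the setting of Section 5.1.

**Lemma 4.** *Let $\theta$ be a centered log-concave vector such that, for all $i\in S$,*
$$\mathbb E\min(u_i(x_i^T\theta),e^\ell)\le1+\varepsilon.\tag{6}$$
*Then, for every $\rho\ge1$,*
$$h(S)\ge H(\theta)-d\,\omega(\rho)-C\varepsilon d-2|S|e^{-\rho\ell}.$$

*Proof.* Put $u_i^\pm(s)=u_i(\pm\max(s,0))$, so that $u_i(s)=u_i^+(s)+u_i^-(-s)$. The two terms are never both positive, so their truncated expectations add up to the left side of (6).

Apply Lemma 3 to $u_i^\pm$ and $Y=\pm x_i^T\theta$. It gives variables $N_i^\pm$, functions of $\bar\theta$, with
$$\sum_\pm\mathbb Eu_i^\pm(\pm c\,x_i^T\bar\theta-N_i^\pm)\le1+C_1\varepsilon$$
for an absolute constant $C_1$. Divide $c\bar\theta$ and all the $N_i^\pm$ by $1+C_1\varepsilon$, and call the resulting vector $T$. By convexity, each such sum is now at most one.

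For every $a$ supported on $S$ and every $\lambda$, Lemma 2 applied to the functions $a_iu_i^\pm$ gives
$$\Phi(a,\lambda)\ge H(T)-2|S|e^{-\rho\ell}.$$
By (P3), $H(T)\ge H(\theta)-d\,\omega(\rho)-C\varepsilon d$. □

### Proof of Proposition 1

**A starting basis.** Rescale and reflect each pair $(x_i,u_i)$, without changing $u_i(x_i^Tt)$, so that $u_i(1)=1$ and $u_i(-1)\le1$. Then $u_i(s)\ge s$ for $s\ge1$, and so
$$\int e^{s/2-u_i(s)}ds\le2e^{1/2}+2e^{-1/2}<5 .$$

Take $\Sigma$ from (P4), and put $D_0=\frac12\log\det\Sigma$. As in Dvoretzky and Rogers (1950), some basis has a large determinant. Indeed, if $X_B$ has columns $x_i$, $i\in B$, the Cauchy–Binet formula gives
$$\det\Sigma^{-1}=\sum_{|B|=d}(\det X_B)^2\prod_{i\in B}\zeta_i\le\frac{d^d}{d!}\max_B(\det X_B)^2 .$$
Fix a maximizing $B$. Evaluating $\Phi$ at $a=\mathbf1_B$ and $\lambda=\frac12\sum_{i\in B}x_i$ gives
$$h_r\le h(B)\le D_0+4d.\tag{7}$$

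Next let $\theta\sim\mathcal N(0,c_0^2\Sigma)$. Chebyshev's inequality gives
$$\mathbb E\min(u_i(x_i^T\theta),e^{\ell_0})\le1+e^{\ell_0}c_0^2 .$$
For a small absolute $c_0$, condition (6) therefore holds with $\ell=\ell_0$ for all $i$. Apply Lemma 4 with $\rho=q$ to sets of size at most $r$, and with $\rho=p$ to $\mathcal I$:
$$h_r\ge D_0-\tfrac d2\log q-Cd,\qquad h(\mathcal I)\ge D_0-\tfrac d2\log p-Cd.\tag{8}$$

By (7) and (8), $h_r-h(\mathcal I)\le\frac d2\log p+Cd$. This proves the proposition when $q$ is below any fixed absolute constant. So assume that $q$ is large, and set $\ell=q-2\log q\ge\ell_0$.

**Maximum-entropy distributions.** Let $S\supseteq B$. The function $\Phi$ is lower semicontinuous by Fatou's lemma. On a small centered ball $O$, all the $u_i(x_i^Tt)$ are at most $\frac12$, so
$$\Phi(a,\lambda)\ge\log\int_Oe^{\lambda^Tt}dt+\tfrac12\sum_ia_i .$$
Thus $\Phi$ is coercive, and $h(S)$ is attained at some $(a,\lambda)$.

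Let $\theta_S$ have density proportional to $\exp(\lambda^Tt-\sum_ia_iu_i(x_i^Tt))$. This density is log-concave and so has exponential tails. We may therefore differentiate $\Phi$ in $\lambda$ and along the ray through $(a,\lambda)$. Both derivatives vanish, which gives
$$\mathbb E\theta_S=0,\qquad\sum_ia_i\,\mathbb Eu_i(x_i^T\theta_S)=\sum_ia_i .$$
It follows that $H(\theta_S)=\Phi(a,\lambda)=h(S)$.

**Greedy selection.** Suppose that $\theta_S$ violates (6) for some $i\in\mathcal I$. Put
$$W=\min(u_i(x_i^T\theta_S),e^\ell),\qquad\delta=\varepsilon e^{-\ell}/2 .$$
Increase $a_i$ by $\delta$. Since $\delta W\le\varepsilon/2$, we have $e^{-\delta W}\le1-\delta W(1-\varepsilon/4)$. Hence
$$h(S\cup\{i\})-h(S)\le\delta+\log\mathbb Ee^{-\delta W}\le\delta-\delta(1+\varepsilon)(1-\varepsilon/4)\le-\frac1{4\ell e^\ell}.$$

Start from $B$, and add violated indices one at a time. If this continued for $r-d\ge r/2$ steps, we would obtain
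$$h(B)-h_r\ge\frac r{8\ell e^\ell}\ge\frac{dq}{8e}.$$
But (7) and (8) give $h(B)-h_r\le\frac d2\log q+Cd$, a contradiction for large $q$.

The process therefore stops at a set $S$ with $|S|\le r$. The vector $\theta_S$ satisfies (6) for every $i\in\mathcal I$, and $H(\theta_S)=h(S)\ge h_r$.

**Conclusion.** Apply Lemma 4 to $\theta_S$ and the full set $\mathcal I$, with $\rho=(p+\log q)/\ell$. Then $2ne^{-\rho\ell}\le d/q$ and $\varepsilon\le C/\sqrt q$. By (2),
$$\omega(\rho)\le\omega(p/q)+\log\frac q\ell+\frac{\log q}p\le\omega(p/q)+\frac C{\sqrt q}.$$
Therefore $h(\mathcal I)\ge h_r-d\,\omega(p/q)-Cd/\sqrt q$. □
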